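# How Much Attention Can Explain: The Worst-Case Gap between Attention Weights and Gradient Attributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention weights are often read as a record of which input tokens each output of a Transformer depends on. Theory has largely asked whether the weights are identifiable from a head's output. We ask how much they reveal about the dependence itself, as measured by input gradients. An explainer sees the exact attention matrices of an encoder with $L$ layers, $h$ heads, key size $d_k$ and value size $d_v$, and jointly predicts the gradient attributions of $t$ of its $d_s$ outputs. We prove that the best worst-case Kullback–Leibler loss per output is

$$\min\Big\{\log d_s,\; L\log\frac{(h\,d_k d_v)^2\,d_s}{t}\Big\}$$

up to an additive $11L$. If the explainer also sees all queries, keys and values, $(h\,d_kd_v)^2$ becomes $h^2d_v\max(d_k,d_v)$. The worst case ranges over all inputs and all differentiable token-wise maps, with no bound on the weights or the embedding dimension. The explainer's running time is unrestricted. When all outputs are explained together, the loss of a fixed architecture therefore stays bounded as the input grows. In contrast, for $d_v\ge d_s$, the regime proposed for making attention identifiable, the best worst-case loss is exactly that of a uniform guess.

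## 1 Introduction

In a Transformer (Vaswani et al., 2017), tokens exchange information only through self-attention. It is therefore tempting to explain the model's outputs by its attention weights. Jain and Wallace (2019) tested this practice by comparing attention with gradient-based importance, and found weak agreement. Wiegreffe and Pinter (2019) disputed their conclusion, and Pruthi et al. (2020) trained models with deliberately misleading attention. Others refined the explanation by composing attention across layers (Abnar and Zuidema, 2020) or by weighting it with the norms of the values (Kobayashi et al., 2020).

Much of the theory concerns *identifiability*, that is, whether a head's output determines its attention weights. Brunner et al. (2020) observed that the value matrix has a left null space once the sequence length $d_s$ exceeds the value size $d_v$ (see also Naim and Asher, 2024). Bhardwaj et al. (2021) pointed out that the key size $d_k$ restricts which alternative weights a head can produce. They proposed two remedies: decrease $d_k$, or increase $d_v$ to the sequence length. They left open how identifiability affects explanation.

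Two other results come close to this question. Lopardo et al. (2024) computed the input gradient of a one-layer classifier and showed how it differs from attention. Wen et al. (2023) showed that two-layer Transformers can process bounded Dyck languages with uninformative attention. A separate line of work recovers a model's parameters from its input–output function (Henry et al., 2024; Konda, 2026). We know of no earlier result that quantifies what attention reveals about gradients uniformly over the weights of a deep Transformer.

In this work, we determine this quantity up to an additive term linear in the depth. We allow every method of turning attention into an explanation, and we call the worst-case loss of the best method the *explanation gap*. The analysis runs as follows.

- For $d_s\le h\,d_v$ the gap is as large as possible, even when attention is identifiable. Methods that output one fixed heat map fail in the worst case at every size (§3.1).
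- On long inputs, attention constrains the attributions of many outputs *jointly*. We construct an explainer whose guarantee holds for all weights (§3.2).
- We build encoders that show identical attention while routing information in many different ways. They match the guarantee (§4).

Our contributions are as follows.

- We give matching bounds on the gap in all six parameters: sequence length, number of explained outputs, depth, heads, key size and value size. At fixed depth, with all outputs explained, the gap reaches $(1-o(1))\log d_s$ at $h\,d_kd_v=d_s^{1/(2L)}$.
- We find a second role of the key size. The number of signals that a head can carry without changing its attention matrix is of order $d_kd_v$.
- We determine how much is gained by also inspecting queries, keys and values. We then evaluate the two remedies of Bhardwaj et al., which turn out to move the gap in opposite directions (§5).

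The proofs adapt several classical ideas. Bounding the span of products of matrix entries by counting monomials comes from Shoup and Smolensky (1997); see also Rónyai et al. (2001) and Kumar and Volk (2019). We turn that span into a probability distribution through its leverage scores. The loss is the minimax redundancy of universal coding, and we bound its pointwise version (Shtarkov, 1987). The constructions use the quadratic weighting of Strassen (1987) and multistage switching networks (Beneš, 1965).

## 2 Background

Logarithms are natural, $[m]=\{1,\dots,m\}$, and $e_\alpha$ is a standard basis vector. Unless marked otherwise, $\|\cdot\|$ is the Euclidean or Frobenius norm.

### 2.1 Identifiability and Explanation

A head with attention matrix $\mathbf A$ and value matrix $\mathbf V$ outputs $\mathbf{AV}$. If $\mathbf V$ has full row rank, then $\mathbf V$ and the output determine $\mathbf A$, and attention is identifiable. This is the reason for choosing $d_v\ge d_s$.

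Explanation runs in the other direction. An analyst already has $\mathbf A$ and wants to learn which inputs matter. Following Jain and Wallace (2019) and Lopardo et al. (2024), we take input gradients as the reference.

### 2.2 Transformer Encoder Layer

The input is a sequence of vectors $x_1,\dots,x_{d_s}$ with $d_s\ge2$. A layer maps token states $z_i$ to new states $z_i'$. In each of its $h$ heads, it computes $q_i,k_i\in\mathbb R^{d_k}$ and $v_i\in\mathbb R^{d_v}$ from $z_i$, and sets

$$\mathbf A_{ij}=\frac{\exp(q_i^\top k_j)}{\sum_{j'}\exp(q_i^\top k_{j'})},\qquad o_i=\sum_j \mathbf A_{ij}v_j .$$

The factor $1/\sqrt{d_k}$ is absorbed into $q_i$. The new state $z_i'$ is computed from $z_i$ and the $h$ head outputs $o_i$. An *encoder of shape* $(L,h,d_k,d_v)$ applies $L$ such layers to the input, and its final states are the outputs $y_i$.

The token-wise maps that produce $q_i,k_i,v_i$ and $z_i'$ are arbitrary. They may depend on the position $i$, and the states may have any finite dimension. We require only that the maps be differentiable at the points where they are evaluated. This covers residual connections, layer normalization, feed-forward networks, rotary positions, and both concatenation and addition of heads.

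Our upper bound also holds, with the same proof, under fixed masks and fixed logit biases. Our lower bound uses unmasked encoders. Appendix A.2 realizes it with shared weights and ReLU feed-forward networks.

## 3 Explanation Gap of Attention

Fix a set $I\subseteq[d_s]$ of $t\ge1$ outputs to be explained. Write $J_{ij}=\partial y_i/\partial x_j$. A *run* is an encoder together with an input at which no $y_i$ with $i\in I$ has zero gradient.

**Definition 3.1.** The *attribution* of output $i$ is the distribution

$$p_i(j)=\frac{\|J_{ij}\|^2}{\sum_{j'}\|J_{ij'}\|^2}.$$

An *alignment* is a map $\pi:I\to[d_s]$. The *joint attribution* is the distribution $P(\pi)=\prod_{i\in I}p_i(\pi(i))$ on alignments.

The *attention view* of a run consists of its $Lh$ attention matrices. The *full view* also contains every query, key and value.

**Definition 3.2.** An *explainer* maps a view to a distribution $\mu$ on alignments. The *explanation gap* is

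$$\Delta=\inf_{\text{explainers}}\ \sup_{\text{runs of the given shape}}\ \frac1t\,\mathrm{KL}(P\,\|\,\mu).$$

The chain rule gives this a sequential reading. The explainer visits the outputs in turn and draws a heat map over the input for each one. It pays the divergence from $p_i$ to that heat map, and is then shown one token sampled from $p_i$. Its expected average payment is $\mathrm{KL}(P\|\mu)/t$. Guessing uniformly shows that $\Delta\le\log d_s$. A gap of $\log d_s$ thus means that the view is useless in the worst case.

**Theorem 3.3.** *Let*

$$W=\begin{cases}(h\,d_kd_v)^2&\text{for the attention view},\\ h^2d_v\max(d_k,d_v)&\text{for the full view},\end{cases}\qquad \Gamma=\min\Big\{\log d_s,\ L\log\frac{W d_s}{t}\Big\}.$$

*For the encoders of §2.2, all $L,h,d_k,d_v\ge1$ and all $1\le t\le d_s$,*

$$\Gamma-11L\ \le\ \Delta\ \le\ \Gamma+9L .$$

We prove the upper bound in §3.2 and the lower bound in §4. Two elementary cases come first.

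### 3.1 The Gap is Maximal for $d_s\le h\,d_v$

**Proposition 3.4.** *The following hold for both views.*

*(a) If $h\,d_v\ge d_s$, then $\Delta=\log d_s$. If $d_v\ge d_s$, this remains true for runs in which every value matrix has full row rank.*

*(b) For every shape, an explainer that always returns a product distribution has worst-case loss at least $\log d_s$.*

*Proof.* Use scalar inputs and evaluate at $x=0$. Set all queries and keys to zero, so attention is uniform. Layers after the first have constant values and leave the states unchanged.

(a) Give each token $j$ its own coordinate among the $h\,d_v$ value coordinates. It writes $1+x_j$ there and zero elsewhere. For any alignment $\pi$, token $i$ can read the coordinate of $\pi(i)$ and output $x_{\pi(i)}$. These $d_s^{\,t}$ runs have the same view, and their joint attributions are distinct point masses. One of these alignments has $\mu(\pi)\le d_s^{-t}$. If $d_v\ge d_s$, we may take $v_j=(1+x_j)e_j$ in every head of the first layer and $v_j=e_j$ afterwards.

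(b) For each $j$, consider the run in which token $j$ has value $x_je_1$, all other values vanish, and every output equals $x_j$. The view does not depend on $j$. For $\mu=\bigotimes_i\mu_i$, the loss is $-\frac1t\sum_i\log\mu_i(j)$. By Jensen's inequality, its average over $j$ is at least $\log d_s$. ∎

Part (b) applies to raw attention, to attention rollout, and to every other normalized heat map computed from the view. An explainer with a nontrivial guarantee must use correlations between outputs.

### 3.2 Explanation on Long Inputs (a second role of $d_k$)

We first separate the part of a layer's Jacobian that the explainer can see from the part that it cannot. We then bound how much the hidden parts of all layers can do together.

#### 3.2.1 One Layer as a Known Mixer

**Lemma 3.5.** *The Jacobian of layer $\ell$ has the form $E_\ell+B_\ell M_\ell C_\ell$. The matrices $E_\ell,B_\ell,C_\ell$ are block diagonal, with one block per token. The matrix $M_\ell$ is a $d_s\times d_s$ array of $r\times s$ blocks and is determined by the view. We can take*

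- *$r=s=h(d_kd_v+d_k+d_v)$ for the attention view;*
- *$r=h\,d_v$ and $s=h(d_k+d_v)$ for the full view.*

*In both cases $rs\le9W$.*

*Proof.* Differentiating the softmax of one head gives

$$\delta o_i=\sum_j\mathbf A_{ij}\,\delta v_j+\sum_j\mathbf A_{ij}(v_j-o_i)\,q_i^\top\delta k_j+\Big(\sum_j\mathbf A_{ij}(v_j-o_i)k_j^\top\Big)\delta q_i .\tag{1}$$

The last term is a linear function of $\delta z_i$ alone. It goes into $E_\ell$, together with the direct dependence of $z_i'$ on $z_i$.

For the full view, let $C_\ell$ map $\delta z_j$ to the pairs $(\delta k_j,\delta v_j)$ of all heads. The coefficients of these pairs in (1) are known from the view, and they form $M_\ell$. The blocks of $B_\ell$ are the derivatives of $z_i'$ with respect to the head outputs.

For the attention view, let $C_\ell$ map $\delta z_j$ to the triples $(\delta v_j,\ v_j\,\delta k_j^\top,\ \delta k_j)$ of all heads. Let $M_\ell$ average each head's triples with that head's weights $\mathbf A_{ij}$. If the average at token $i$ is $(X_i,Y_i,Z_i)$, the first two terms of (1) equal

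$$X_i+Y_iq_i-o_i\,q_i^\top Z_i.$$

This is a linear function of the average at token $i$, so it can be absorbed into $B_\ell$. ∎

The middle entry of the triple has $d_kd_v$ coordinates. We show in §4 that a constant fraction of them can carry separate signals.

#### 3.2.2 All Layers as a Polynomial Map

**Proposition 3.6.** *For every view there is a distribution $\mu$ such that every run with that view satisfies*

$$P(\pi)\le K^t\mu(\pi)\quad\text{for all }\pi,\qquad K=104\,\big(72\,W d_s/t\big)^L .$$

*Proof.* **Step 1: a family of matrices determined by the view.** Choose a vector $\xi_i$ for each output $i\in I$ and a vector $\zeta_j$ for each input. Put $G_{ij}=\xi_i^\top J_{ij}\zeta_j$. Let $B_0$ be block diagonal with blocks $\zeta_j$, and let $C_{L+1}$ apply $\xi_i^\top$ to token $i$ for each $i\in I$. By Lemma 3.5,

$$G=C_{L+1}(E_L+B_LM_LC_L)\cdots(E_1+B_1M_1C_1)B_0 .$$

For $0\le\ell<\ell'\le L+1$, set $\Theta^{\ell',\ell}=C_{\ell'}E_{\ell'-1}\cdots E_{\ell+1}B_\ell$. Expanding the product gives

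$$G=\sum_{c=0}^{L}\ \sum_{1\le\ell_1<\dots<\ell_c\le L}\Theta^{L+1,\ell_c}M_{\ell_c}\Theta^{\ell_c,\ell_{c-1}}\cdots M_{\ell_1}\Theta^{\ell_1,0},\tag{2}$$

where the term with $c=0$ is $\Theta^{L+1,0}$.

Each $\Theta^{\ell',\ell}$ acts token by token. Put $r_0=1$ and $r_\ell=r$ for $\ell\ge1$. The number of entries in the blocks of $\Theta^{\ell',\ell}$ is

$$N_{\ell',\ell}=\begin{cases}d_s\,s\,r_\ell&\text{if }\ell'\le L,\\ t\,r_\ell&\text{if }\ell'=L+1.\end{cases}$$

The embedding dimension no longer appears. Regard all these entries as free variables $\theta$. Then (2) defines a matrix of polynomials $G(\theta)$ whose coefficients depend only on the view. Define a vector $\Phi(\theta)$, indexed by alignments, by

$$\Phi_\pi(\theta)=\prod_{i\in I}G_{i\pi(i)}(\theta).$$

Let $U$ be the span of $\Phi(\theta)$ over all real $\theta$, and let $D=\dim U$. Setting the variables of $\Theta^{L+1,0}$ to one and all others to zero shows that $D\ge1$.

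**Step 2: the span is small.** The space $U$ lies in the span of the coefficient vectors of $\Phi$. Hence $D$ is at most the number of monomials that occur in $\Phi$.

Give each variable of $\Theta^{\ell',\ell}$ the weight $2^{-(\ell'-\ell)}\,t/N_{\ell',\ell}$, and extend the weights multiplicatively to monomials. Each variable has weight at most $1/2$. The weights of all variables sum to

$$t\sum_{\ell<\ell'}2^{-(\ell'-\ell)}\le t(L+1).$$

Since $(1-w)^{-1}\le4^w$ on $[0,1/2]$, the total weight of all monomials of all degrees is

$$\prod_{\text{variables}}(1-\text{weight})^{-1}\le4^{t(L+1)}.$$

A monomial from a term of (2) with $c$ mixers contains one variable from each factor $\Theta$. Its weight is

$$2^{-(L+1)}\Big(\frac{t}{d_s\,rs}\Big)^{c}\ \ge\ w_0:=2^{-(L+1)}\Big(\frac{t}{d_s\,rs}\Big)^{L}.$$

Every monomial of $\Phi$ is a product of $t$ such monomials, so it has weight at least $w_0^{\,t}$. Therefore

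$$D\le 4^{t(L+1)}w_0^{-t}=\big(8^{L+1}(rs\,d_s/t)^L\big)^t.\tag{3}$$

**Step 3: the explainer.** Let $\Pi$ be the orthogonal projector onto $U$, and set

$$\mu(\pi)=\Pi_{\pi\pi}/D .$$

This is a probability distribution, and it depends only on the view. For $\Phi\in U$, Cauchy–Schwarz gives $\Phi_\pi^2=\langle\Phi,\Pi e_\pi\rangle^2\le\|\Phi\|^2\,\Pi_{\pi\pi}$. Also $\|\Phi(\theta)\|^2=\prod_i\sum_jG_{ij}(\theta)^2$. So every run with this view, and every choice of $\xi$ and $\zeta$, satisfies

$$\prod_{i\in I}G_{i\pi(i)}^2\ \le\ D\,\mu(\pi)\prod_{i\in I}\sum_jG_{ij}^2 .\tag{4}$$

**Step 4: from scalars to block norms.** We may assume $P(\pi)>0$. Let all $\xi_i$ and $\zeta_j$ be independent standard Gaussian vectors. The left side of (4) is positive almost surely, so $\mu(\pi)>0$. Appendix A.1 and Jensen's inequality give

$$\mathbb E\log G_{i\pi(i)}^2\ge\log\frac{\|J_{i\pi(i)}\|^2}{13},\qquad \mathbb E\log\sum_jG_{ij}^2\le\log\sum_j\|J_{ij}\|^2 .$$

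Taking logarithms and expectations in (4) yields $P(\pi)\le13^tD\,\mu(\pi)$. The claim follows from (3) and $rs\le9W$. ∎

Since $\log104+L\log72\le9L$, Proposition 3.6 gives $\Delta\le L\log(Wd_s/t)+9L$. Together with $\Delta\le\log d_s$, this proves the upper bound of Theorem 3.3.

## 4 Hiding Attributions from Attention

We now construct many runs that share one view but whose attributions concentrate on different alignments. All inputs and states are scalars, all token-wise maps are affine, and the input is $x=0$.

### 4.1 One Layer

Set aside one token $*$ as a *sink*. Give every other token $i$ two positive integer labels $a_i$ and $b_i$. Consider a set of *links* $j\to i$ between non-sink tokens, in which each token is the source of at most one link and the target of at most one link. The links receive *channels*, all of one of the following two kinds.

- **Value channels.** The channel of a link is a pair $(\eta,\alpha)\in[h]\times[d_v]$.
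- **Key channels** (for $d_k\ge2$). Each non-sink token $i$ has indices $\alpha_i\in[d_v]$ and $\kappa_i\in\{2,\dots,d_k\}$. A link $j\to i$ is given a head $\eta$, and its channel is $(\eta,\alpha_j,\kappa_i)$.

By choosing the indices, we can assign the $h\,d_v(d_k-1)$ key channels to the links in any way. We require that distinct links $j\to i$ and $j'\to i'$ on the same channel satisfy

$$b_j-a_i=b_{j'}-a_{i'}\quad\text{and}\quad b_j\ne b_{j'}.\tag{S}$$

**Lemma 4.1.** *Under (S), there are layers with parameters $\beta,b_*>0$ that map the zero state to the zero state and have the following properties at that state.*

*(a) As $b_*\to\infty$ and then $\beta\to\infty$, the Jacobian tends to the matrix with ones at $(*,*)$ and at $(i,j)$ for each link $j\to i$, and zeros elsewhere.*

*(b) The attention matrices depend only on the labels and the two parameters. With value channels, so does the full view. With key channels, the full view depends in addition only on the indices $\alpha_i,\kappa_i$.*

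*Proof.* Put $a_*=1$. In every head, start from

$$q_i=2\beta a_ie_1,\qquad k_i=b_ie_1,\qquad v_i=0.$$

For a link $j\to i$, put $\lambda_j=\exp(-\beta a_i^2)$.

With value channels, a link $j\to i$ on channel $(\eta,\alpha)$ adds $\lambda_jz_je_\alpha$ to $v_j$ in head $\eta$.

With key channels, each non-sink token $i$ adds $e_{\kappa_i}$ to its query and $e_{\alpha_i}$ to its value in every head. A link $j\to i$ in head $\eta$ adds $\lambda_jz_je_{\kappa_i}$ to $k_j$ in that head.

At $z=0$ all keys are multiples of $e_1$, so the logits are $2\beta a_ib_j$ in both cases. Part (b) follows.

The target of a link $j\to i$ reads the output coordinate named by its channel: coordinate $\alpha$, or $\alpha_j$, of head $\eta$. It subtracts the value $\bar o$ that this coordinate takes at $z=0$. It then divides by the constant $\mathbf A_{ij}\lambda_j$, with $\mathbf A$ evaluated at $z=0$. The result is $z_i'$. The sink keeps its state, and all remaining tokens get state zero.

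The state $z_i'$ depends only on sources of links. For a link $j'\to i'$ in head $\eta'$, put

$$\varrho=\frac{\mathbf A_{ij'}\lambda_{j'}}{\mathbf A_{ij}\lambda_j}=\exp\big(2\beta a_i(b_{j'}-b_j)-\beta a_{i'}^2+\beta a_i^2\big).$$

This ratio does not depend on $b_*$. By (1),

$$\frac{\partial z_i'}{\partial z_{j'}}=\begin{cases}\varrho\cdot\mathbf 1[\text{same channel}]&\text{with value channels},\\[2pt] \varrho\cdot\mathbf 1[\eta'=\eta,\ \kappa_{i'}=\kappa_i]\,\big(\mathbf 1[\alpha_{j'}=\alpha_j]-\bar o\big)&\text{with key channels}.\end{cases}\tag{5}$$

As $b_*\to\infty$, all attention moves to the sink, whose value is zero. Hence $\bar o\to0$, and the second line of (5) tends to the first.

On a shared channel, (S) gives $a_{i'}-a_i=b_{j'}-b_j$. Completing the square yields

$$\varrho=\exp\big(-\beta(b_{j'}-b_j)^2\big).$$

This equals $1$ for $j'=j$ and is at most $e^{-\beta}$ otherwise. Part (a) follows. ∎

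### 4.2 Many Layers

**Sizes.** For an integer $c\ge1$, let $m(c)$ be the largest power of two with $2m(c)-1\le c$. Then $m(c)>c/4$. We choose powers of two $m_1,m_2$ according to three cases.

1. For the attention view with $d_k=1$, or the full view with $d_k\le d_v$, use value channels and $m_1=m_2=m=m(h\,d_v)$.
2. For the attention view with $d_k\ge2$, use key channels and $m_1=m_2=m=m(h\,d_v(d_k-1))$.
3. For the full view with $d_k>d_v$, use key channels and $m=m(h)$. Let $n_k$ and $n_v$ be the largest powers of two not exceeding $d_k-1$ and $d_v$. Put $m_1=mn_k$ and $m_2=mn_v$.

In case 2 we have $d_k-1\ge d_k/2$, and in case 3 we have $n_k\ge d_k/2$ and $n_v\ge d_v/2$. So in every case $m_1m_2\ge W/64$.

Choose the sink outside $I$ if $t<d_s$, and let $t'=|I\setminus\{*\}|=\min(t,d_s-1)$. Let $g$ be the largest power of two with $gt'\le d_s-1$. Then $gt'\ge d_s/4$.

**Settings.** Take a set $\Omega$ of $t'$ *addresses*. Split it into groups whose sizes are the distinct powers of two in the binary expansion of $t'$.

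In a group of size $S$, write each address as a string of $3L-1$ digits followed by a remainder. The radix $\rho_c$ of digit $c$ is a power of two, possibly $1$. It is at most $m_1$, $m_2$ or $g$ according as $c\equiv1$, $2$ or $0\pmod3$. Since all these numbers are powers of two, we can arrange that

$$\prod_c\rho_c=\min\{S,\ (m_1m_2)^Lg^{L-1}\}.$$

Digit $c$ takes the values $0,\dots,\rho_c-1$.

A *setting* consists of a map $f:\Omega\to\{0,\dots,g-1\}$ and permutations $\tau_1,\dots,\tau_{3L-1}$ of $\Omega$. Each $\tau_c$ preserves the groups and changes only digit $c$.

Identify $gt'$ of the non-sink tokens with $\Omega\times\{0,\dots,g-1\}$, in such a way that $\Omega\times\{0\}=I\setminus\{*\}$. With $\tau=\tau_{3L-1}\circ\dots\circ\tau_1$, a setting defines the alignment

$$\pi\big(\tau(\omega),0\big)=\big(\omega,f(\omega)\big),$$

extended by $\pi(*)=*$ if $*\in I$.

Different settings define different alignments. Indeed, $\pi$ determines $f$ and $\tau$. The address $\tau_c\circ\dots\circ\tau_1(\omega)$ consists of the first $c$ digits of $\tau(\omega)$ and the rest of $\omega$, so $\tau$ determines every $\tau_c$.

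**Proposition 4.2.** *For every $\delta>0$ there are runs, one per setting and all with the same view, in which the alignment $\pi$ of the setting has $P(\pi)\ge1-\delta$.*

*Proof.* The *receiving address* of token $(\omega,\gamma)$ is $\omega$. Its *sending address* in layer $1$ is also $\omega$. In layer $\ell+1$ it is $\omega$ with digit $3\ell$ replaced by $\gamma\bmod\rho_{3\ell}$. These addresses do not depend on the setting.

One signal starts at each token $(\omega,f(\omega))$. Suppose that a signal enters layer $\ell$ at a token with sending address $\omega$. Link that token to $(\omega',\gamma)$, where $\omega'=\tau_{3\ell-1}(\tau_{3\ell-2}(\omega))$. If $\ell<L$, let $\gamma$ be digit $3\ell$ of $\tau_{3\ell}(\omega')$, so that the next sending address is $\tau_{3\ell}(\omega')$. If $\ell=L$, let $\gamma=0$.

The signals always have distinct addresses, so these are valid sets of links. The signal that starts at $(\omega,f(\omega))$ ends at $(\tau(\omega),0)$.

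It remains to choose labels and channels in layer $\ell$. Write an address as $(u,w,R)$. Here $u$ and $w$ are digits $3\ell-2$ and $3\ell-1$, and the positive integer $R$ encodes the group and everything else. A link goes from a sending address $(u,w,R)$ to a receiving address $(u',w',R)$. Since $(u',w,R)=\tau_{3\ell-2}(u,w,R)$, distinct links have distinct triples $(u',w,R)$.

*Cases 1 and 2.* A token with sending address $(u,w,R)$ gets $b=w+mR$. A token with receiving address $(u',w',R)$ gets $a=u'+mR$. On links, the difference $b-a=w-u'$ takes at most $2m-1$ values. Give each value its own channel. The channel and the label $b$ together determine $(u',w,R)$, so (S) holds.

*Case 3.* Use instead

$$b=\lfloor w/n_v\rfloor+mR,\qquad \alpha=1+(w\bmod n_v),$$
$$a=\lfloor u'/n_k\rfloor+mR,\qquad \kappa=2+(u'\bmod n_k).$$

Put each link in head $b-a+m\in[2m-1]$. The head determines $b-a$, and the channel and $b$ again determine $(u',w,R)$. So (S) holds. In this case the indices $\alpha,\kappa$ do not depend on the setting.

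Non-sink tokens without an address get fixed labels and indices. In all cases the labels are independent of the setting. By Lemma 4.1(b), common parameters $\beta,b_*$ give all settings the same view. By Lemma 4.1(a) and the chain rule, row $i\in I$ of $J$ tends to $e_{\pi(i)}$. There are finitely many settings, so one choice of parameters works for all of them. ∎

*Proof of the lower bound in Theorem 3.3.* Let $N$ be the number of settings. On their common view, any explainer gives $\mu(\pi)\le1/N$ to the alignment of some setting. Let $\delta\le1/2$, and merge all other alignments into a single outcome. The data-processing inequality gives

$$\mathrm{KL}(P\|\mu)\ge(1-\delta)\log N-H_2(\delta),$$

where $H_2$ is the binary entropy. Letting $\delta\to0$ shows that $\Delta\ge(\log N)/t$.

Since $\rho!\ge(\rho/e)^\rho$, a group of size $S$ contributes to $N$ the factor

$$g^S\prod_c(\rho_c!)^{S/\rho_c}\ \ge\ \Big(e^{-(3L-1)}\min\{gS,\ (m_1m_2g)^L\}\Big)^S .$$

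The bounds $gt'\ge d_s/4$ and $m_1m_2\ge W/64$ give

$$\log\min\{gS,\ (m_1m_2g)^L\}\ \ge\ \Gamma-L\log256-\log(t'/S).$$

If $S$ is $2^{-c}$ times the largest group size, then $S/t'\le2^{-c}$ and $t'/S\le2^{c+1}$. Hence

$$\sum_S\frac S{t'}\log\frac{t'}S\le\sum_{c\ge0}2^{-c}(c+1)\log2=4\log2 .$$

Combining these estimates,

$$\frac{\log N}{t'}\ge\Gamma-L\log256-(3L-1)-4\log2\ge\Gamma-8.55L-1.78 .$$

If $t'=t$, we are done. Otherwise $t=d_s$ and $t'=d_s-1$. Dividing by $t$ in place of $t'$ then lowers the bound by at most $\Gamma/d_s\le1/e$. In both cases $\Delta\ge\Gamma-11L$. ∎

All hidden states in these runs are zero. Adding them to either view would therefore leave Theorem 3.3 unchanged.

## 5 Results and Discussion

**A threshold.** Fix $L$, explain all outputs from the attention view, and let $h\,d_kd_v=d_s^{\vartheta+o(1)}$. Theorem 3.3 gives

$$\Delta/\log d_s\ \longrightarrow\ \min\{1,\,2L\vartheta\}.$$

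Below $\vartheta=1/(2L)$, no choice of weights makes attention wholly uninformative. Concretely, Proposition 3.6 shows that the attention matrices determine a list of at most $(K/\varepsilon)^{d_s}$ alignments. The list contains every $\pi$ for which some run with those matrices has $p_i(\pi(i))\ge\varepsilon$ for all $i$.

**Decreasing $d_k$.** Below the cap $\log d_s$, dividing $d_k$ by $c$ lowers $\Gamma$ by $2L\log c$ for the attention view. This supports the first remedy of Bhardwaj et al. (2021), for a reason different from the rank of the logits. For the full view, $\Gamma$ does not depend on $d_k$ once $d_k\le d_v$. When $d_k=d_v$, inspecting queries, keys and values thus gains as much in $\Gamma$ as reducing the key size to one.

**Head addition.** The second remedy multiplies $d_v$ by $h$. For the attention view this raises $\Gamma$ by $2L\log h$, up to the cap. At the proposed size $d_v\ge d_s$, Proposition 3.4 shows that the gap is exactly $\log d_s$. Wide values make attention recoverable from the output, and they also let the model choose its sources without changing its attention.

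**Classification.** For a single output, Proposition 3.4(b) gives $\Delta=\log d_s$. For a fixed shape and $t=d_s^{\sigma+o(1)}$, Theorem 3.3 gives $\Delta/\log d_s\to\min\{1,L(1-\sigma)\}$. So attention removes a positive fraction of the worst-case loss exactly when $\sigma>1-1/L$.

**Rounded views.** The upper bound tolerates small errors. Replace each $M_\ell$ by the matrix computed from a rounded view, and keep $E_\ell,B_\ell,C_\ell$. Let $\tilde J$ and $\tilde p_i$ be the resulting Jacobian and attributions. Suppose that each block row $i\in I$ of $\tilde J$ has relative error at most $1/(2\sqrt{d_s})$. Then $\sqrt{p_i(j)}\le\sqrt{\tilde p_i(j)}+1/\sqrt{d_s}$, and so

$$p_i(j)\le4\Big(\frac{\tilde p_i(j)}2+\frac1{2d_s}\Big).$$

The proof of Proposition 3.6 applies to $\tilde J$. Draw an alignment from its distribution $\mu$, and independently replace each entry by a uniform token with probability $1/2$. This explainer satisfies Proposition 3.6 with $4K$ in place of $K$. The size of the weights matters only for the precision needed to meet the error condition.

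**Bounded weights.** The coefficients in Lemma 4.1 can be exponentially large. The construction of case 3 avoids this whenever $d_k\ge4$, because each of its heads carries a single difference $c=b-a$. Reserve three key coordinates, with

$$q_i=\beta\big(2(a_i+c),\,-1,\,-(a_i+c)^2-1\big),\qquad k_j=(b_j,\,b_j^2,\,1),\qquad k_*=0,$$

and set every $\lambda_j=1$. The non-sink logits are then $-\beta(b_j-a_i-c)^2-\beta$. In (5) we now have $\varrho=\exp(-\beta(b_{j'}-b_j)^2)$ and $\bar o\le d_se^{-\beta}$. Each entry of the Jacobian is therefore within $(d_s+1)e^{-\beta}$ of its limit.

A large constant multiple of $\log(d_sL)$ suffices for $\beta$, and all coefficients of the token-wise maps are then polynomial in $d_s,h,L$. The remaining key coordinates allow $n_k\ge d_k/4$. So for $d_k\ge\max(4,d_v)$, the full-view gap is at least $\Gamma-12L$ even for such encoders. We do not know whether the attention-view bound can be attained with polynomial coefficients.

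**Limitations.** The explainer of Proposition 3.6 works in a space of dimension $d_s^{\,t}$, and we give no efficient version. At the sizes of current language models, its guarantee is weaker than the trivial bound $\log d_s$. The lower bound is a worst-case statement and does not say that training finds the encoders of §4. Finally, our results concern gradients, and they do not cover attributions based on erasing tokens.

## 6 Conclusion

We determined, up to an additive term linear in the depth, how well attention can predict gradient attributions in the worst case over unrestricted weights. When all outputs are explained together, each layer can conceal about $2\log(h\,d_kd_v)$ nats per output, up to a total of $\log d_s$. Small keys and small values both limit this amount, while values wide enough to give the value matrix full row rank make it maximal. It remains open whether an efficient explainer can achieve a comparable guarantee.

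## A Background on Gaussian Vectors and ReLU Networks

### A.1 Logarithm of a Gaussian Bilinear Form

Let $X\ne0$ be a matrix, and let $\xi,\zeta$ be independent standard Gaussian vectors. We show that

$$\mathbb E\log(\xi^\top X\zeta)^2\ge\log\big(\|X\|^2/13\big).$$

A standard Gaussian scalar $Z$ has $\mathbb E\log Z^2=-c_0$, where $c_0=1.2703\ldots$ is Euler's constant plus $\log2$. Conditioning on $\zeta$ gives

$$\mathbb E\log(\xi^\top X\zeta)^2=\mathbb E\log\|X\zeta\|^2-c_0.$$

By the singular value decomposition, $\|X\zeta\|^2/\|X\|^2$ is a convex combination of squares of standard Gaussians. By concavity of the logarithm, its expected logarithm is at least $-c_0$. The claim follows from $e^{2c_0}<13$.

### A.2 Realization with Shared Weights

The runs of Proposition 4.2 can be realized as different inputs to one encoder. This encoder has linear projections, residual connections, learned positional embeddings and one-hidden-layer ReLU feed-forward networks. It has one feed-forward sub-layer before the first attention layer, a linear readout, and no layer normalization. The feed-forward width is unrestricted.

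We use the following fact. Given finitely many distinct points and an affine map for each, some one-hidden-layer ReLU network agrees with each map near its point.

To prove it, order the points by a linear functional that separates them, and correct them one at a time. Suppose that the current network is affine near every point and correct near the first $c-1$ points. Let $\phi$ be one coordinate of the affine correction needed at point $c$. Choose an affine $\psi$ that is negative at the earlier points and positive at the others. For large $\Lambda$, the function

$$\mathrm{ReLU}(\Lambda\psi+\phi)-\mathrm{ReLU}(\Lambda\psi)$$

vanishes near the earlier points and equals $\phi$ near the others. Adding it, for each coordinate, completes the induction.

Now let a token's state hold its position, the number of the setting, the scalar $z_i$, and slots for the queries, keys, values and outputs of all heads. The number of the setting is supplied in the input. The projections read their slots, and the output matrix writes into the empty output slots.

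At each feed-forward sub-layer, different pairs of position and setting give different states. We may therefore prescribe an affine map near each of these states. That map reproduces the position and the setting as constants, computes the new scalar as in Lemma 4.1, fills the slots for the next layer, and clears the output slots. The initial sub-layer keeps the scalar unchanged, and the readout returns the final scalar.

The views and attributions are those of Proposition 4.2. Hence, for the two views of §3, the lower bound holds even for an explainer that is told the weights but not the input.
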